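\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Combinatorial Walrasian Equilibrium with Several Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial Walrasian equilibrium (CWE), items are packed into priced bundles, every buyer receives a utility-maximizing set of bundles, and some bundles may stay unsold. Feldman, Gravin and Lucier proved that half of the optimal welfare can always be supported in this way. Their construction relies on a single seller, who may bundle any item with any other. We ask what survives when the items belong to $k$ sellers and no bundle may contain items of two owners.

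We show that for $n$ quasi-linear buyers with arbitrary monotone valuations, there is always such an equilibrium whose welfare is within a factor $O(k^3\log^4 n)$ of the optimum. There is also one whose total revenue is within a factor $O(k^4\log^5 n)$ of the optimal welfare. The equilibria are exact, and valuations may have any complementarities across sellers. A welfare loss of more than $k$ is unavoidable in the worst case. A loss of $O(k)$ is achievable when the winners of an optimal allocation all have values comparable to the largest value in the market. The results are existential: they assume full information and coordinated prices. The prices are gradients of a non-concave potential, and the analysis rests on the second-order condition at its maximum.
\end{abstract}

\section{Introduction}

Complementary goods often have different owners. A traveler needs flights from an airline and nights from a hotel. A mobile operator needs spectrum from the state and sites from a tower company. Each owner can package her own goods as she likes, but she cannot tie them to the goods of another. In this paper we study whether this limited form of bundling is enough to make an approximately efficient outcome stable.

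\paragraph{Background: Combinatorial Walrasian Equilibrium}
Consider $m$ indivisible items and $n$ buyers with valuations over sets of items. Market-clearing item prices exist for gross substitutes valuations~\cite{KC82}, but need not exist beyond that class~\cite{GS99}. Allowing items to stay unsold restores existence, although the best stable item prices can lose a factor $\Omega(m)$ of the optimal welfare~\cite{FGL}.

Feldman, Gravin and Lucier~\cite{FGL} showed that bundling removes almost all of this loss. In their \emph{combinatorial Walrasian equilibrium} (CWE), the seller partitions the items into bundles and prices each bundle, and every buyer gets a favorite collection of bundles. For arbitrary valuations, some CWE obtains half of the optimal welfare, and some CWE extracts an $\Omega(1/\log n)$ fraction of it as revenue.

Their proof is an ascending process that merges every demanded collection into one bundle. A buyer who is outbid therefore loses all that he holds to one rival, and an item that has been sold once stays sold. This invariant fails already with two sellers. A buyer may hold one bundle from each and be outbid on the first, and then the second is left without a buyer.

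\paragraph{A New Question: Several Sellers}
Suppose that the items are divided among $k$ sellers. A \emph{$k$-seller CWE} is a CWE in which every bundle consists of items of one seller. Buyers are free to combine bundles of different sellers. As in~\cite{FGL}, we ask which outcomes can be made stable for the buyers. One may think of a platform that coordinates packages and prices but cannot sell joint products. We do not model strategic pricing by the sellers.

For $k=1$ this is the original notion, and with one item per seller it is item pricing. The $\Omega(m)$ lower bound for item prices thus has two possible explanations. The loss might be governed by the size of the market as soon as complements cannot be tied together, or it might be governed by the number of owners. For general valuations, the only upper bound we know of for $k\ge2$ is the elementary $O(\min\{m,kn\})$, which does not separate the two.

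\paragraph{Our Results}
We show that the loss is governed by the number of owners, up to logarithmic factors. Let $\OPT$ be the optimal unconstrained welfare. Throughout, there are $n\geq2$ quasi-linear buyers with monotone valuations.

\medskip
\noindent{\bf Result 1 (polylogarithmic approximation for social welfare):}
Every market with $k$ sellers has a $k$-seller CWE with welfare $\Omega\big(\OPT/(k^3\log^4 n)\big)$.
\medskip

In the other direction, no approximation factor below $k+\frac1{k+1}$ can be guaranteed, even for two buyers (Section~\ref{sec:lower}). So the factor $2$ of~\cite{FGL} is lost already at $k=2$, and the dependence on $k$ must be polynomial. We do not determine whether the dependence on $n$ is needed for welfare.

We reach Result 1 in two stages. Section~\ref{sec:simple} gives a short argument that loses only $O(k)$ when the winners of an optimal allocation have values comparable to the largest value in the market. Section~\ref{sec:main} handles arbitrary values. Its construction also yields revenue.

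\medskip
\noindent{\bf Result 2 (polylogarithmic approximation for revenue):}
Every market with $k$ sellers has a $k$-seller CWE with total revenue $\Omega\big(\OPT/(k^4\log^5 n)\big)$.
\medskip

For revenue both parameters are needed: the worst-case ratio between $\OPT$ and the best equilibrium revenue is $(k\log n)^{\Theta(1)}$.

Both results extend to a geometric restriction on bundling, in which bundles must be connected in a given graph and each buyer has use for at most $k$ connected lots (Section~\ref{sec:connected}). All of our upper bounds are existence results, and we make no claim about running time.

\paragraph{Our techniques}
We do not choose the bundles first. Instead we look for a subadditive price function on the sets of each seller. Any disjoint sets that are demanded under these functions can then be turned into bundles. The difficulty is to find price functions under which demanded sets can be chosen disjointly for \emph{every} buyer with positive utility.

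To this end we let buyers place fractional stakes on sets, and we maximize the value of the stakes minus a penalty for stakes on intersecting sets. With a quadratic penalty, in the spirit of Motzkin and Straus~\cite{MS65}, the marginal price of a bundle is the total stake that touches it. This price is subadditive. Moreover, a set that a buyer can afford conflicts with little stake, so an independent transversal argument rounds the stakes to an allocation.

When values vary widely, one large set can destroy all the options of a small buyer. A few large buyers can also spread their stakes thinly and raise the price of every item. We address both problems by making the penalty on a set slightly concave in the stake that touches it. The potential is then convex in the direction of any set that touches many lightly loaded sets, so such a set carries no stake at a maximum. This gives one inequality (Lemma~\ref{lem:second}) that bounds both the conflicts and the total weight of the items that become expensive. We apply the construction $O(\log n)$ times with a decreasing fee per bundle, using the utilities of each round to limit the stakes of the next.

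\paragraph{Related Work}
The closest work is~\cite{FGL}. We borrow from it the ideas of deriving reserve prices from a target allocation and of adding a flat amount to the price of every bundle. The limits of item prices are explored further in~\cite{FGL15}. Feldman and Lucier~\cite{FL14} and Dobzinski, Feldman, Talgam-Cohen and Weinstein~\cite{DFTW} study bundling equilibria that clear the market, again with unrestricted bundling. The latter paper names producers who cannot bundle their goods together as a limitation of the concept, but does not analyze producers who bundle their own goods.

The package assignment model of Bikhchandani and Ostroy~\cite{BO02} characterizes when non-linear package prices support exactly efficient outcomes. Strategic price competition among sellers, with or without bundling, is a different subject; see, e.g.,~\cite{BNP14,BCL24}.

Cheung and Swamy~\cite{CS08} obtain envy-free item prices for single-minded buyers by reading prices off a fractional program and then rounding within its support. We follow the same outline with a non-linear program. Our rounding step is a weighted independent transversal statement of the kind proved by Haxell~\cite{H01} and by Aharoni, Berger and Ziv~\cite{ABZ07}. It is not new in substance, and we prove it by the counting argument of Wanless and Wood~\cite{WW}.

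\section{Model and preliminaries}

The set $M$ of $m$ items is partitioned into the stocks $M_1,\dots,M_k$ of $k$ sellers, some of which may be empty. There is a set $N$ of $n\ge 2$ buyers. Buyer $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and his utility is his value minus his payment. An \emph{allocation} is a tuple $(Y_1,\dots,Y_n)$ of disjoint sets, and its \emph{welfare} is $\sum_i v_i(Y_i)$. The maximum welfare is $\OPT$, which we assume to be positive. We write $v_{\max}=\max_i v_i(M)$, so that $v_{\max}\le\OPT\le n\,v_{\max}$.

A set of items is \emph{local} if it is non-empty and lies in one stock. The \emph{pieces} of a set $S$ are the non-empty sets among $S\cap M_1,\dots,S\cap M_k$.

A \emph{$k$-seller CWE} consists of a partition of $M$ into local bundles, a non-negative price for each bundle, and disjoint collections of bundles, one for each buyer. Each buyer's collection must maximize his utility among all collections of bundles, including the empty one. The price of a collection is the sum of the prices of its bundles. The \emph{revenue} is the total price of the sold bundles, so welfare equals revenue plus the sum of the utilities.

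\subsection{A sufficient condition for equilibrium}

A \emph{set of atoms} is a family $A$ of disjoint local sets, which we agree never to split. We identify a subset of $A$ with the union of its atoms. A \emph{bid} is a pair $a=(i,S)$ with $i\in N$ and $\emptyset\ne S\subseteq A$. We write $k_a\le k$ for the number of pieces of $S$, and call these the pieces of $a$. Two bids \emph{conflict}, written $a\sim a'$, if they belong to different buyers and their sets intersect.

A \emph{tariff} assigns a number $c(B)\ge0$ to every local $B\subseteq A$, so that $c(B)\le\sum_j c(B_j)$ whenever $B$ is partitioned into local sets $B_j\subseteq A$. For general $S\subseteq A$, let $c(S)$ be the sum of $c(B)$ over the pieces $B$ of $S$.

\begin{lemma}\label{lem:round}
Let $c$ be a tariff. Suppose that numbers $u_i\ge0$, one for each buyer, and $\pi_a\ge0$, one for each bid, satisfy the following.
\begin{enumerate}
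\item[(i)] Every bid $a=(i,S)$ has $v_i(S)-c(S)\le u_i$, with equality if $\pi_a>0$.
\item[(ii)] The numbers $\pi_a$ of buyer $i$'s bids sum to at most $1$, and to exactly $1$ if $u_i>0$.
\item[(iii)] If $\pi_a>0$, then $\sum_{a'\sim a}\pi_{a'}\le 1/4$.
\end{enumerate}
Then there is a random $k$-seller CWE in which each buyer $i$ has utility exactly $u_i$, and either buys nothing or wins one of his bids, buying each of its pieces $B$ as a bundle at price $c(B)$. Each bid $a$ wins with probability at least $\pi_a/2$.
\end{lemma}

\begin{proof}
Let each buyer independently draw at most one of his bids, drawing $a$ with probability $\pi_a$. For $J\subseteq N$, let $P(J)$ be the probability that the draws of $J$ are free of conflicts. We claim that for every $i\notin J$ and every possible draw of $i$,
\begin{equation}\label{eq:half}
\Pr[\,J\cup\{i\}\text{ is conflict-free}\mid\text{the draw of } i\,]\ \ge\ P(J)/2 .
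\end{equation}
Note that \eqref{eq:half} implies $P(J\cup\{i\})\ge P(J)/2$. We use induction on $|J|$. The claim is clear if $J=\emptyset$ or if $i$ draws nothing. Suppose that $i$ draws $a$. If $J$ is conflict-free and $J\cup\{i\}$ is not, then some $j\in J$ draws a bid $a'\sim a$ while $J\setminus\{j\}$ is conflict-free. By induction $P(J\setminus\{j\})\le 2P(J)$. So the left side of \eqref{eq:half} is at least $P(J)-2P(J)\sum_{a'\sim a}\pi_{a'}$, and (iii) gives the claim.

In particular $P(N)>0$. Condition on the event that there are no conflicts, and let the drawn bids win. By \eqref{eq:half}, a bid $a$ of buyer $i$ wins with probability at least $\pi_aP(N\setminus\{i\})/(2P(N))\ge\pi_a/2$.

Make each piece $B$ of a winning bid a bundle of price $c(B)$, and offer every other item by itself at a price above $v_{\max}$. A winner $i$ has utility $u_i$ by (i), and any other buyer has $u_i=0$ by (ii). Consider a non-empty collection of bundles, with union $S$. If it includes an unsold item, it gives negative utility. Otherwise every piece of $S$ is partitioned into bundles of the collection. The collection then costs at least $c(S)$, and by (i) it gives buyer $i$ utility at most $u_i$.
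\end{proof}

\subsection{Elementary bounds}

\begin{lemma}\label{lem:trivial}
There is a $k$-seller CWE with revenue at least $v_{\max}/k\ge\OPT/(kn)$.
\end{lemma}

\begin{proof}
Make each non-empty stock a bundle. Give all bundles the price $p=\max v_i(T)/|T|$, where the maximum is over buyers $i$ and non-empty collections $T$ of bundles. Then $p\ge v_{\max}/k$. No buyer can obtain positive utility, so selling a maximizing $T$ to its buyer is an equilibrium.
\end{proof}

The same argument with single items as bundles gives revenue at least $\OPT/m$.

Subadditive valuations are also easy. Some stock by itself supports welfare $\OPT/k$, and applying~\cite{FGL} to that stock while pricing all other items prohibitively gives a $2k$-approximation. The difficulty therefore lies in complementarities across sellers.

\subsection{Efficiency loss due to separate ownership: A lower bound}\label{sec:lower}

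The following example extends the two-item example of~\cite[Proposition 2.3]{DFTW}, which gives the factor $3/2$ for one seller.

\begin{theorem}\label{thm:lower}
For every $k$ and every $\alpha<k+\frac1{k+1}$, there is a market with $k$ sellers and two buyers in which every $k$-seller CWE loses a factor of more than $\alpha$ in welfare.
\end{theorem}

\begin{proof}
Let $T$ consist of one item of each seller, and let seller $1$ own one further item $e$. Fix a small $\eta>0$. Buyer $1$ has value $1$ for $T$, value $1+\frac1k+\eta$ for $T\cup\{e\}$, and value $0$ for all other sets. Buyer $2$ has value $q=(1+\frac1k+2\eta)/k$ for every non-empty set. Then $\OPT\ge1+q$.

Suppose that buyer $1$ receives all of $T$ in some equilibrium. If buyer $2$ receives nothing, then every bundle costs at least $q$. Buyer $1$ buys at least $k$ bundles, so he pays more than his value, which is impossible. If buyer $2$ receives $e$, then all bundles are single items. Some item of $T$ costs at most $1/k$, and since buyer $2$ chooses $e$, so does $e$. Buyer $1$ then strictly prefers to add $e$, which is again impossible.

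Hence every equilibrium has welfare at most $q$. As $\eta\to0$, the ratio $(1+q)/q$ tends to $1+\frac{k^2}{k+1}=k+\frac1{k+1}$.
\end{proof}

\section{Social welfare approximation}\label{sec:simple}

We begin with the simplest form of the construction. Every bid receives a stake, and the price of a local set is the total stake that touches it.

\begin{theorem}\label{thm:simple}
For every allocation $(Y_1,\dots,Y_n)$ there is a $k$-seller CWE with welfare at least
\[
\frac1{16k}\sum_i\frac{v_i(Y_i)^2}{v_{\max}} .
\]
\end{theorem}

\begin{proof}
Take the single items as atoms. Given stakes $y_a\ge0$, let $\mu_i$ be the total stake on the bids of buyer $i$. For a local set $B$, let $x_B$ be the total stake on bids that have $B$ as a piece, and let $c(B)=\sum_{B':B'\cap B\ne\emptyset}x_{B'}$. This is a tariff, since a set that meets $B$ meets some part of every partition of $B$. Choose $y$ to maximize
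\[
\Phi(y)=\sum_{a=(i,S)}y_av_i(S)-\frac12\sum_{B,B':\,B\cap B'\ne\emptyset}x_Bx_{B'}
\]
subject to $\mu_i\le4v_{\max}$ for all $i$, where the last sum is over ordered pairs. For $a=(i,S)$ we have $\partial\Phi/\partial y_a=v_i(S)-c(S)$. Let $u_i$ be the maximum of $0$ and these derivatives over the bids of $i$, and let $\pi_a=y_a/(4v_{\max})$.

We check the conditions of Lemma~\ref{lem:round}. If a bid of $i$ with positive stake had derivative below $u_i$, we could increase $\Phi$ by deleting a little of its stake or by moving that stake to a better bid. If $u_i>0$ and $\mu_i<4v_{\max}$, we could increase $\Phi$ by adding stake. This proves (i) and (ii). For a bid $a=(i,S)$ with positive stake,
\[
\sum_{a'\sim a}y_{a'}\le c(S)=v_i(S)-u_i\le v_{\max},
\]
which proves (iii).

The expected welfare of the resulting equilibrium is at least $\sum_a y_av_i(S)/(8v_{\max})\ge\Phi(y)/(8v_{\max})$. Finally, placing stake $v_i(Y_i)/k$ on each bid $(i,Y_i)$ with $Y_i\ne\emptyset$ is feasible. Since the sets $Y_i$ are disjoint and have at most $k$ pieces each, this shows that $\Phi(y)\ge\sum_iv_i(Y_i)^2/(2k)$.
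\end{proof}

\begin{corollary}
If every buyer who receives items in some optimal allocation values them at least $v_{\max}/\beta$, then some $k$-seller CWE has welfare at least $\OPT/(16\beta k)$.
\end{corollary}

The order of $k$ in Theorem~\ref{thm:simple} is best possible. In the market of Theorem~\ref{thm:lower}, the sum is $\Omega(1)$ for $Y_1=T$, while every equilibrium has welfare $O(1/k)$.

\section{Welfare approximation for arbitrary values}\label{sec:main}

Theorem~\ref{thm:simple} gives all buyers the same budget of stake, and so it rarely serves those with small values. We now give each buyer a budget proportional to an upper bound $V_i$ on his surplus. We first analyze one round with given bounds $V_i$, and then show how each round supplies the bounds for the next.

\subsection{One round}

A round has reserve prices $\rho$, a fee $\tau$ per bundle, and a small fixed stake $g(z)$ on each atom $z$, which we call its \emph{seed}. Both $\rho$ and $g$ are extended additively to sets of atoms. The round produces an equilibrium and a set $Z$ of \emph{congested} atoms. Outside $Z$ the tariff stays close to the reserve, and the total seed of $Z$ can be charged to the winners.

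\begin{proposition}\label{prop:round}
Let $A$ be a set of atoms, and let $\tau,\gamma>0$ and $h\ge1$. Let $\rho(z)\ge0$ and $g(z)\ge\gamma$ for all $z\in A$. Suppose that $V_1,\dots,V_n\in(0,2^h\gamma]$ satisfy
\begin{equation}\label{eq:cap}
v_i(S)-\rho(S)\le V_i\qquad\text{for every bid }(i,S).
\end{equation}
Then there are a set $Z\subseteq A$ and a $k$-seller CWE, in which buyer $i$ buys $k_i\le k$ bundles and has utility $u_i$, such that:
\begin{enumerate}
\item[(a)] $u_i\le V_i$ for all $i$, and every sold bundle costs at least $\tau$;
\item[(b)] $v_i(S)-\rho(S)-4g(S)\le u_i+k\tau$ for every bid $(i,S)$ with $S\subseteq A\setminus Z$;
\item[(c)] $g(Z)\le Ckh^2\sum_ik_iV_i$, where $C=20000$.
\end{enumerate}
\end{proposition}

The rest of this subsection proves the proposition. By rescaling all values and prices, we may assume that $\gamma=1$. Set
\[
\eps=\frac1{2h},\qquad \varphi(s)=s^{1-\eps},\qquad b_i=192\,kh\,V_i .
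\]
The function $\varphi$ is increasing, concave and subadditive. For $s\ge1$ it satisfies $\sqrt s\le\varphi(s)\le s$ and $0<\varphi'(s)\le1$.

\paragraph{The potential}
Below, $B$ and $B'$ range over the local subsets of $A$. Given stakes $y_a\ge0$, let $\mu_i$ be the total stake of buyer $i$. Let $x_B$ be the total stake on bids that have $B$ as a piece, plus $g(z)$ if $B$ is a single atom $z$. The \emph{load} of $B$ is
\[
\ell(B)=\sum_{B':\,B'\cap B\ne\emptyset}x_{B'} .
\]
Loads are monotone in $B$, and the seeds ensure that $\ell(B)\ge1$. Define the \emph{penalty} $E$ and the \emph{toll} $t$ by
\[
E=\sum_Bx_B\,\varphi(\ell(B)),\qquad
t(B)=\frac{\partial E}{\partial x_B}=\varphi(\ell(B))+\sum_{B':\,B'\cap B\ne\emptyset}x_{B'}\,\varphi'(\ell(B')).
\]
The load and the last sum are tariffs, for the same reason as in Section~\ref{sec:simple}. Since $\varphi$ is increasing and subadditive, $t$ is a tariff. Hence so is
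\[
c(B)=\rho(B)+\tau+t(B).
\]
The bounds on $\varphi$ and $\varphi'$ give
\begin{equation}\label{eq:toll}
\varphi(\ell(B))\le t(B)\le2\ell(B).
\end{equation}

Writing $s_+=\max\{s,0\}$, define the potential
\[
\Phi(y)=\sum_{a=(i,S)}y_a\big(v_i(S)-\rho(S)-k_a\tau\big)\;-\;E\;-\;\frac12\sum_i(\mu_i-b_i)_+^2 .
\]
It is continuous, and it tends to $-\infty$ as the total stake grows, because $E\ge0$ and the last term is quadratic. Fix a maximizer $y\ge0$, and call a bid \emph{active} if its stake is positive. Put $u_i=(\mu_i-b_i)_+$. For $a=(i,S)$ we have $\partial\Phi/\partial y_a=v_i(S)-c(S)-u_i$. Therefore
\begin{equation}\label{eq:first}
v_i(S)-c(S)\le u_i\quad\text{for every bid, with equality for active bids.}
\end{equation}
A buyer with $u_i>0$ has an active bid, so \eqref{eq:cap} and \eqref{eq:first} give $u_i\le V_i$ for all $i$.

We first observe that $\varphi$ is nearly linear on the loads that matter.

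\begin{lemma}\label{lem:load}
If $B$ is contained in a piece of an active bid of buyer $j$, then $\ell(B)^\eps\le2$ and $\ell(B)\le2V_j$.
\end{lemma}

\begin{proof}
By monotonicity we may assume that $B$ is a piece of the active bid $(j,S)$. By \eqref{eq:toll}, \eqref{eq:first} and \eqref{eq:cap},
\[
\sqrt{\ell(B)}\le\varphi(\ell(B))\le t(B)\le v_j(S)-\rho(S)\le V_j\le2^h .
\]
Thus $\ell(B)^\eps\le2^{2h\eps}=2$, and $\ell(B)=\ell(B)^\eps\varphi(\ell(B))\le2V_j$.
\end{proof}

The next lemma is the heart of the proof. Recall that $E$ is slightly concave in the load of each set that a bid touches. At a maximum of $\Phi$, the sum of these concave effects cannot exceed the convex effects of the bid on its own pieces and on its buyer's budget.

\begin{lemma}[Second-order condition]\label{lem:second}
Every active bid $a=(i,S)$ satisfies
\[
\sum_{B:\,B\cap S\ne\emptyset}\frac{x_B}{\ell(B)}\le24\,h\,k_a .
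\]
\end{lemma}

\begin{proof}
Increase $y_a$ by $\delta>0$. Then $x_B$ grows by $\delta$ for each piece $B$ of $S$, and $\ell(B)$ grows by $\delta$ for each local $B$ that meets $S$. All other $x_B$ and $\ell(B)$ are unchanged. The penalty is a smooth function of $\delta$, and its second derivative at $\delta=0$ is
\begin{equation}\label{eq:hess}
E''=2\sum_{B\text{ piece of }S}\varphi'(\ell(B))+\sum_{B:\,B\cap S\ne\emptyset}x_B\,\varphi''(\ell(B)).
\end{equation}
The term $\frac12(\mu_i-b_i)_+^2$ grows by at most $u_i\delta+\delta^2/2$. Since $a$ is active, the terms linear in $\delta$ cancel by \eqref{eq:first}. So $\Phi$ changes by at least $-(E''+1)\delta^2/2-O(\delta^3)$, and maximality gives $E''\ge-1$.

The first term of \eqref{eq:hess} is at most $2k_a$. A set $B$ that meets $S$ and has $x_B>0$ is either a piece of an active bid or a single atom of $S$. In both cases Lemma~\ref{lem:load} applies, and
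\[
-\varphi''(\ell(B))=\frac{\eps(1-\eps)}{\ell(B)^{1+\eps}}\ge\frac{\eps}{4\ell(B)}=\frac1{8h\,\ell(B)} .
\]
Hence the sum in the statement is at most $8h(2k_a+1)\le24hk_a$.
\end{proof}

We use this inequality twice. Its terms for the pieces of active bids bound the conflicts, and its terms for the seeds bound the congestion.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
For a bid $a$ of buyer $i$, let $\pi_a=y_a/(b_i+u_i)$. Condition (i) of Lemma~\ref{lem:round} is \eqref{eq:first}. Condition (ii) holds because $b_i+u_i=\max\{b_i,\mu_i\}$.

For (iii), fix an active bid $a=(i,S)$. An active bid $a'\sim a$ of a buyer $j$ has a piece $B$ that meets $S$. By Lemma~\ref{lem:load} we have $b_j\ge96kh\,\ell(B)$, and so $\pi_{a'}\le y_{a'}/(96kh\,\ell(B))$. Summing over $a'$ and using Lemma~\ref{lem:second},
\[
\sum_{a'\sim a}\pi_{a'}\le\frac1{96kh}\sum_{B:\,B\cap S\ne\emptyset}\frac{x_B}{\ell(B)}\le\frac14 .
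\]
Lemma~\ref{lem:round} thus gives a random equilibrium with utilities $u_i$. Each of its realizations satisfies $k_i\le k$ and (a).

Let $Z=\{z\in A:\ell(z)>2g(z)\}$, where $\ell(z)$ stands for $\ell(\{z\})$. If a local set $B$ avoids $Z$, then \eqref{eq:toll} gives
\[
t(B)\le2\ell(B)\le2\sum_{z\in B}\ell(z)\le4g(B).
\]
So a bid $(i,S)$ that avoids $Z$ has $c(S)\le\rho(S)+k\tau+4g(S)$, and (b) follows from \eqref{eq:first}.

For (c), note that $\ell(z)-g(z)$ is the total stake on bids containing $z$. For $z\in Z$ it exceeds $\ell(z)/2$. Using $g(z)\le x_{\{z\}}$ and Lemma~\ref{lem:second}, we get
\[
g(Z)\le2\sum_{z\in A}\frac{g(z)}{\ell(z)}\big(\ell(z)-g(z)\big)
=2\sum_{a=(i,S)}y_a\sum_{z\in S}\frac{g(z)}{\ell(z)}
\le48h\sum_ay_ak_a .
\]
A bid $a$ of buyer $i$ has $y_a=(b_i+u_i)\pi_a\le193khV_i\pi_a$, and it wins with probability at least $\pi_a/2$. Therefore
\[
g(Z)\le2\cdot48\cdot193\,kh^2\;\mathbb E\Big[\sum_ik_iV_i\Big]\le Ckh^2\;\mathbb E\Big[\sum_ik_iV_i\Big].
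\]
Neither $Z$ nor the utilities depend on the realization. A realization in which the sum is at least its expectation satisfies (a), (b) and (c).
\end{proof}

\subsection{The full procedure}

Conclusion (b) has the same form as hypothesis \eqref{eq:cap}. After a round we can therefore withdraw the congested atoms, raise the reserve by $4g$, and run another round with the bounds $u_i+k\tau$. Algorithm~\ref{alg} does this while halving the fee. Each round yields a separate equilibrium of the whole market, in which the withdrawn items are priced prohibitively. The purpose of the fee is to make every winner pay for the part of $V_i$ that is not utility from the previous round.

\begin{algorithm}[ht]
\caption{Constructing $k$-seller equilibria}\label{alg}
\textbf{Input:} An optimal allocation $(Y_1,\dots,Y_n)$ with values $w_i=v_i(Y_i)$, scaled so that $\OPT=1$\\
\textbf{Output:} A list of $L$ equilibria
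\begin{algorithmic}[1]
\STATE $L\leftarrow\lceil\log_2(8n)\rceil$; \ $\gamma\leftarrow1/(16nkL)$; \ $h\leftarrow\log_2(32nkL)$
\STATE $I\leftarrow\{i:w_i\ge1/(2n)\}$; \ $A_0\leftarrow$ the set of all pieces of the sets $Y_i$, $i\in I$
\STATE $g(z)\leftarrow w_i/(8kL)$ for each piece $z$ of $Y_i$, $i\in I$; \ $u_i^0\leftarrow0$ for all $i\in N$
\FOR{$j=1,\dots,L$}
\STATE Apply Proposition~\ref{prop:round} to $A_{j-1}$ with $\rho=4(j-1)g$, \ $\tau=2^{-j}/k$, \ $V_i=u_i^{j-1}+2^{1-j}$
\STATE Record the equilibrium, its utilities $u_i^j$, and its congested set $Z_j$
\STATE $A_j\leftarrow A_{j-1}\setminus Z_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inv}
The hypotheses of Proposition~\ref{prop:round} hold in every round. For $j=0,\dots,L$ and every bid $(i,S)$ with $S\subseteq A_j$,
\begin{equation}\label{eq:inv}
v_i(S)-4j\,g(S)\le u_i^j+2^{-j}.
\end{equation}
\end{lemma}

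\begin{proof}
Every seed is at least $\gamma$ by the choice of $I$. Utilities are at most $v_{\max}\le1$, so $0<V_i\le2=2^h\gamma$. For $j=0$, inequality \eqref{eq:inv} says that $v_i(S)\le1$. Inequality \eqref{eq:inv} for $j-1$ is hypothesis \eqref{eq:cap} of round $j$, and conclusion (b) of that round is \eqref{eq:inv} for $j$.
\end{proof}

Let $U_j=\sum_iu_i^j$, and let $R_j$ be the revenue of the $j$-th equilibrium. The best welfare on the list is $W=\max_{1\le j\le L}(U_j+R_j)$.

\begin{lemma}\label{lem:W}
$W=\Omega\big(1/(k^3h^2L^2)\big)$.
\end{lemma}

\begin{proof}
In round $j$ each sold bundle costs at least $2^{-j}/k$, so
\begin{equation}\label{eq:fee}
2^{1-j}\sum_ik_i\le2kR_j .
\end{equation}
Since $k_i\le k$, it follows that $\sum_ik_iV_i\le kU_{j-1}+2kR_j\le3kW$. By (c),
\begin{equation}\label{eq:Z}
g(Z_j)\le3Ck^2h^2W .
\end{equation}

The buyers outside $I$ contribute at most $1/2$ to $\OPT$, so $\sum_{i\in I}w_i\ge1/2$. We divide $I$ into two groups.

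If some piece $z$ of $Y_i$ was withdrawn, then $w_i=8kL\,g(z)$. The sets $Y_i$ are disjoint, so by \eqref{eq:Z} the total value of these buyers is at most $8kL\sum_jg(Z_j)\le24Ck^3h^2L^2W$.

Otherwise $Y_i\subseteq A_L$. Here $4L\,g(Y_i)\le w_i/2$ and $2^{-L}\le1/(8n)\le w_i/4$, so \eqref{eq:inv} gives $u_i^L\ge w_i/4$. The total value of these buyers is at most $4U_L\le4W$.

Altogether, $1/2\le(24Ck^3h^2L^2+4)W$.
\end{proof}

\begin{theorem}\label{thm:main}
Every market with $k$ sellers and $n\ge2$ buyers has a $k$-seller CWE with welfare $\Omega\big(\OPT/(k^3\log^4n)\big)$.
\end{theorem}

\begin{proof}
If $k>n$, then Lemma~\ref{lem:trivial} gives revenue, and hence welfare, at least $\OPT/k^2$. Otherwise $h$ and $L$ are both $O(\log n)$, and Lemma~\ref{lem:W} applies.
\end{proof}

\section{Revenue approximation}

We now compare the sellers' total revenue with the optimal welfare, starting with the lower bounds. Revenue never exceeds welfare, so Theorem~\ref{thm:lower} forces a loss of at least $k$. Feldman, Gravin and Lucier~\cite{FGL} observed that with identical items and unit-demand buyers of values $1,\frac12,\dots,\frac1n$, every CWE has revenue at most $1$, while $\OPT\ge\ln n$. The worst-case loss is thus at least $\max\{k,\ln n\}\ge\sqrt{k\ln n}$. The next theorem matches this up to the exponents.

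\begin{theorem}\label{thm:rev}
Every market with $k$ sellers and $n\ge2$ buyers has a $k$-seller CWE with revenue $\Omega\big(\OPT/(k^4\log^5n)\big)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trivial} we may assume that $k\le n$. Run Algorithm~\ref{alg} and let $R=\max_jR_j$. In round $j$, a buyer who buys nothing has utility $0$, and by (a) any other buyer has utility at most $u_i^{j-1}+2^{1-j}$. In both cases $u_i^j\le u_i^{j-1}+2^{1-j}k_i$. Summing over the buyers and using \eqref{eq:fee}, we get $U_j\le U_{j-1}+2kR_j$. Since $U_0=0$, this gives $W\le(2kL+1)R$. Lemma~\ref{lem:W} now yields $R=\Omega\big(1/(k^4h^2L^3)\big)$.
\end{proof}

\section{Connected bundles}\label{sec:connected}

A single seller may face a similar restriction if she must sell contiguous frequency bands, time slots or plots of land. Let the items be the vertices of a graph. Say that a buyer \emph{uses at most $k$ lots} if every set $S$ contains a set of the same value to him that has at most $k$ connected components. A market with $k$ sellers is the case of a disjoint union of $k$ cliques.

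\begin{theorem}
If every buyer uses at most $k$ lots, then the guarantees of Theorems~\ref{thm:simple}, \ref{thm:main} and~\ref{thm:rev} hold for CWEs in which every bundle is connected.
\end{theorem}

\begin{proof}
Call a non-empty set local if it is connected, and let the pieces of a set be its components. Allow only bids with at most $k$ pieces. Replace each $Y_i$ by a subset of equal value with at most $k$ pieces. The proofs then apply as written, with three changes.

In Lemma~\ref{lem:round}, a collection of sold bundles may have a union $S$ with more than $k$ pieces. Choose $T\subseteq S$ with the same value to the buyer and at most $k$ components, and discard the bundles that miss $T$. This keeps the value and does not raise the price. The remaining union is empty or has at most $k$ pieces, each partitioned into bundles of the collection, so (i) applies.

In Lemma~\ref{lem:trivial}, use as bundles the at most $k$ components of a set of value $v_{\max}$, and price the other items prohibitively.

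In Lemma~\ref{lem:second}, a local set $B$ that meets $S$ may meet $d_B\ge1$ of its pieces. Its load then grows by $d_B\delta$, and its term in the second sum of \eqref{eq:hess} is multiplied by $d_B^2$. The first sum is unchanged, since $d_B=1$ for the pieces of $S$. As $\varphi''<0$, the bound on $E''$ and the conclusion of the lemma still hold.
\end{proof}

\section{Open Problems}

First, we do not know whether two sellers can always support a constant fraction of the optimal welfare. The worst-case loss for $k=2$ lies between $7/3$ and $O(\log^4n)$.

Second, our bounds leave the exponent of $k$ between $1$ and $3$. Is a loss of $k\cdot\mathrm{polylog}(n)$ achievable for all valuations?

Third, our potential has exponentially many variables and is not concave, whereas the construction of~\cite{FGL} needs only polynomially many demand queries once a target allocation is given. It would be interesting to obtain our guarantees with a comparable algorithm.

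Finally, we bound only the total revenue, and we let a coordinator choose all bundles and prices. What can be guaranteed when each seller must also be content with her own?

\end{document}
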